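\documentclass[envcountsame]{llncs}
\usepackage{amsfonts}
\usepackage{amsmath}

\renewcommand{\P}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\geo}[1]{\mathbb{G}\left[#1\right]}
\newcommand{\Rp}{\mathbb{R}_{+}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}

\begin{document}
\title{Tight Bounds on Revenue of Truthful Mechanisms When Buyers Cannot Be Excluded}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Sivan, Syrgkanis and Tamuz showed that the seller of one item earns a
$\frac1e$ fraction of the geometric expectation of the highest value by
pricing at one sample of that value, however the values are correlated. We
determine how much of this guarantee survives when up to $k$
single-parameter buyers can be served, under any feasibility constraint that
allows serving nobody. The worst-case fraction of the geometric expectation
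of optimal welfare is exactly $\frac{1}{ek}$. A truthful mechanism that caps
the bids at random earns this much from one sample of the optimal welfare.
On a certain public project, no dominant-strategy, ex post individually
rational mechanism earns more, even if it knows the distribution.

The tight fraction becomes $\frac{2}{ek}$ when an independent copy of the
market competes with the original. For public projects, we also characterize
by a single integral the monotone revenue benchmarks that can be met at
every profile. This yields a worst-case optimal truthful mechanism for any
number of buyers whose values lie in $[0,1]$ and have known means in
$(0,1)$.
\end{abstract}

\section{Introduction}

Consider a seller who can build a bridge for $k$ buyers. Once the bridge is
built everybody can use it, so the seller's only threat is not to build. The
buyers' values are private and may be correlated in any way. How much revenue
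can the seller be sure of, in terms of the distribution of the total value?
How much of that distribution does the seller need to know? The same
questions arise whenever the sets of buyers that can be served are
constrained, and a buyer who refuses a price cannot simply be dropped.

For a single item, both questions are answered by the geometric expectation
$\geo{X}=\exp(\E{\log X})$. Sivan, Syrgkanis and Tamuz~\cite{SST12} proved
that a price sampled from the distribution of the highest value $V_{\max}$
earns at least $\frac1e\geo{V_{\max}}$. The constant cannot be raised, even
for one buyer~\cite{T12}, so we ask how far the setting can be widened. We
allow any family of feasible sets that contains the empty set and has no set
with more than $k$ members. The optimal welfare $W$ takes the place of
$V_{\max}$. Throughout, \emph{truthful} means dominant-strategy incentive
compatible and ex post individually rational.

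\paragraph{The exact fraction of geometric expectation.}
We give a truthful mechanism that uses one sample of $W$ and earns at least
$\frac{1}{ek}\geo{W}$. We also give, for every $k$, a distribution of values
for the bridge on which no truthful mechanism earns more. The bridge, or
\emph{public project}, is therefore a worst constraint, and in the worst
case one sample is as useful as the entire distribution. For $k=1$ our
mechanism is the second price auction with a sampled reserve
from~\cite{SST12}.

\paragraph{Why cap the bids?}
The obvious analogue of a reserve price is to build when the bids add up to
a target $w$. This earns nothing when the total is so high that no buyer is
pivotal. Even with the best target it can fall short of our guarantee by a
factor of $2-\frac1k$ (Example~\ref{ex:pivot}). We instead cap each bid at a
random level before adding. Higher values then make building more likely and
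make buyers less pivotal. For the right distribution of caps the two effects
cancel: the expected revenue is exactly $w/k$ at \emph{every} profile whose
total is at least $w$. The same distribution, used for the values, proves
the matching impossibility result.

\paragraph{Additional buyers and concentrated welfare.}
A seller without a sample can recruit an independent copy of the market and
serve only one of the two. This earns $\frac{2}{ek}\geo{W}$, which is again
tight. We also show that the loss of order $k$ does not come from heavy
tails. It occurs even when $W$ always lies in $[1,2]$.

\paragraph{Public projects without a prior.}
We show that a monotone revenue benchmark for a public project can be met at
every profile if and only if one explicit integral is at most $1$. We apply
this to a seller who knows only that the values lie in $[0,1]$ and have given
means in $(0,1)$. For any number of buyers we describe an optimal truthful
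mechanism in terms of a convex program with $k+1$ variables. We solve the
program when the means are equal and at most $H_k/k$, where $H_k$ is the
$k$th harmonic number.

\subsubsection{Related Work.}
Tamuz~\cite{T12} introduced the geometric expectation as a revenue bound for
one buyer, and~\cite{SST12} extended it to many buyers and to a replicated
market. The last step of our revenue guarantee is their application of
Jensen's inequality. Pricing from one sample goes back to Dhangwatnotai,
Roughgarden and Yan~\cite{DRY10}. Kleinberg and Yuan~\cite{KY13} study
arbitrary feasibility constraints with $n$ \emph{independent} buyers. If each
value is at most $c$ times that buyer's monopoly revenue, they obtain a
$1/(96c\sqrt n)$ fraction of the expected welfare, and they show that the
order $1/\sqrt n$ is tight (see also~\cite{XX21}). We assume neither
independence nor boundedness. The order then changes, and we find the exact
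constant.

The closest work on correlated values is by Zhang~\cite{Z22}, who posed the
public project problem with known means. He solved it for two buyers, and
for more buyers when their common mean is high. His worst-case distributions
make the virtual values add up to zero, and for two buyers their density is
proportional to $(v_1+v_2)^{-3}$. Our hard distribution is the unbounded
$k$-buyer form of these. What is new is the capped mechanism, which matches
it for every $k$. Chen, Gravin and Lu~\cite{CGL14} characterize the
attainable monotone benchmarks for digital goods, with one inequality for
each upward-closed set. Theorem~\ref{thm:bench} is a counterpart for public
projects.

Three further ideas are borrowed. Raising a prescribed amount is the role of
the profit extractors used for digital goods~\cite{FGHK02}. Selecting an
efficient set and then running a second mechanism on it follows Aggarwal and
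Hartline~\cite{AH06}. The derivative identity in Lemma~\ref{lem:caps} is an
analogue of the Margulis--Russo formula~\cite{R81}. Our impossibility results
do not cover Bayesian mechanisms, which can exploit correlation in other
ways~\cite{CM88}.

\section{Definitions and Main Theorem}

There are $n$ risk-neutral buyers with quasi-linear utilities. Buyer $i$ has
a private value $V_i\in\Rp=[0,\infty)$ for being served, and the profile $V$
has an arbitrary joint distribution. The seller must serve a set from a
family $\mathcal F$. We assume that $\emptyset\in\mathcal F$ and that
$|S|\le k$ for all $S\in\mathcal F$, but not that $\mathcal F$ is closed under
taking subsets. The optimal welfare is
\[
W(v)=\max_{S\in\mathcal F}\sum_{i\in S}v_i,
\]
and we write $W=W(V)$. Whenever we use $\geo W=\exp(\E{\log W})$, we assume
that $\E{\log W}$ is defined in $[-\infty,\infty]$. The \emph{public project}
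is the case $n=k$ and $\mathcal F=\{\emptyset,\{1,\dots,k\}\}$.

For vectors, $|v|$ is the sum of the coordinates and $v\wedge c$ is the
coordinatewise minimum. A function is \emph{monotone} if it is nondecreasing
in each coordinate. All sets and functions are assumed to be Borel
measurable.

A mechanism maps bids $b\in\Rp^n$ to a random feasible set and payments. Let
$x_i(b)$ be the probability that $i$ is served and $p_i(b)$ her expected
payment. The mechanism is \emph{truthful} if for all $v$, $i$ and $b_i$,
\[
v_ix_i(v)-p_i(v)\ \ge\ \max\bigl\{0,\ v_ix_i(b_i,v_{-i})-p_i(b_i,v_{-i})\bigr\}.
\]
By Myerson's characterization~\cite{M81}, this holds if and only if each
$x_i$ is nondecreasing in $v_i$ and
\begin{equation}\label{eq:myerson}
p_i(v)=p_i(0,v_{-i})+v_ix_i(v)-\int_0^{v_i}x_i(z,v_{-i})\,dz,
\qquad p_i(0,v_{-i})\le0 .
\end{equation}
In particular, take a deterministic rule under which a served buyer stays
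served when she raises her bid. It becomes truthful if each served buyer
pays her \emph{threshold}, the infimum of the bids at which she is served.
All the mechanisms we construct are lotteries over such rules. Our upper
bounds on revenue apply to every truthful mechanism.

\begin{definition}
Let $P_\tau$ be the law of $k$ independent exponential variables of rate
$\tau$, and define a measure on $\Rp^k$ by
\[
\nu(B)=\int_0^\infty P_\tau(B)\,d\tau=\int_B\frac{k!}{|c|^{k+1}}\,dc .
\]
If $0<\nu(B)<\infty$, let $\nu_B$ be the restriction of $\nu$ to $B$, divided
by $\nu(B)$. For $w>0$, let $U_w=\{c:|c|\ge w\}$ and $\mu_w=\nu_{U_w}$.
\end{definition}

If $\Gamma$ is a sum of $k$ independent exponential variables of rate $1$,
then
\begin{equation}\label{eq:mass}
\nu(U_w)=\int_0^\infty\P{\Gamma\ge\tau w}d\tau=\frac kw,
\qquad
\nu(\{c:c\ge x\})=\int_0^\infty e^{-\tau|x|}\,d\tau=\frac1{|x|}.
\end{equation}
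The density of $\nu$ depends only on $|c|$. A draw from $\mu_w$ can therefore
be written as $wYD$, where $D$ is uniform on the simplex $\{d\in\Rp^k:|d|=1\}$
and $Y$ is an independent \emph{equal-revenue} variable: $\P{Y\ge y}=1/y$ for
$y\ge1$. Since $\log Y$ is exponential with mean $1$, we have $\geo Y=e$.

\begin{definition}
The \emph{capped mechanism} with target $w>0$ runs as follows.
\begin{enumerate}
\item Draw caps $(c_1,\dots,c_k)$ from $\mu_w$, independently of the bids.
\item Let $S(b)=\{i_1<\dots<i_s\}$ be the feasible set with the largest total
bid, breaking ties by a fixed order on $\mathcal F$.
\item Serve $S(b)$ if $\sum_{j=1}^s\min\{b_{i_j},c_j\}\ge w$, and otherwise
serve nobody. Charge the served buyers their thresholds.
\end{enumerate}
With target $0$, the mechanism serves nobody.
\end{definition}

\begin{example}
Suppose that the values in a public project add up to exactly $w$. The capped
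mechanism builds precisely when $c\ge v$, which by~\eqref{eq:mass} has
probability $1/k$. Every buyer then pays her full value, so the expected
revenue is $w/k$. Lemma~\ref{lem:caps} will show that the revenue does not
change as the values rise.
\end{example}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $k\ge1$.
\begin{enumerate}
\item[(i)] Suppose that $\emptyset\in\mathcal F$ and all feasible sets have
size at most $k$. The capped mechanism whose target is an independent sample
of $W$ is truthful, and for every joint distribution of values,
\[
\E{\mathrm{Revenue}}\ \ge\ \frac1{ek}\,\geo W .
\]
\item[(ii)] In the public project with values drawn from $\mu_1$, every
truthful mechanism has
\[
\E{\mathrm{Revenue}}\ \le\ \frac1k=\frac1{ek}\,\geo W .
\]
\end{enumerate}
\end{theorem}

The proof uses two lemmas about public projects. Each expresses revenue as
the derivative of a probability with respect to $\tau$. In the first the
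exponential variables are the caps, and in the second they are the values.

\begin{lemma}\label{lem:caps}
Let $U\subseteq\Rp^k$ be upward closed, with $0<\nu(U)<\infty$. Draw $c$ from
$\nu_U$, build if and only if $b\wedge c\in U$, and charge thresholds. The
expected revenue at the profile $v$ is $1/\nu(U)$ if $v\in U$, and $0$
otherwise.
\end{lemma}

\begin{proof}
For each $c\in\Rp^k$ the rule is monotone in the bids. If $v\notin U$ it never
builds. Fix $v\in U$, and let $\rho(c)\ge0$ be the revenue at $v$ when the
caps are $c$. Since $\rho(c)=0$ for $c\notin U$, it suffices to show that
$\int\rho\,d\nu=1$.

Let the caps be independent exponential variables with rates
$\tau_1,\dots,\tau_k$, and put
\[
H(\tau_1,\dots,\tau_k)=\P{v\wedge c\in U}
=\int\ind[v\wedge c\in U]\prod_{j}\tau_je^{-\tau_jc_j}\,dc .
\]
This function is smooth on $(0,\infty)^k$, by differentiation under the
integral sign.

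Fix a buyer $i$, condition on $c_{-i}$, and let $u=v_{-i}\wedge c_{-i}$. Let
$A_i$ be the event that $(v_i,u)\in U$. Outside $A_i$ the project is not
built, and we set $\theta_i=0$. On $A_i$, let
\[
\theta_i=\inf\{z\ge0:(z,u)\in U\}\ \in\ [0,v_i].
\]
On this event the project is not built if $c_i<\theta_i$. If $c_i>\theta_i$,
it is built and buyer $i$'s threshold is $\theta_i$. The case $c_i=\theta_i$
has probability zero. The law of $(A_i,\theta_i)$ does not depend on $\tau_i$,
so
\[
H=\E{\ind[A_i]\,e^{-\tau_i\theta_i}},\qquad
\E{\text{payment of }i}=\E{\ind[A_i]\,\theta_ie^{-\tau_i\theta_i}}
=-\frac{\partial H}{\partial\tau_i}.
\]
Set $h(\tau)=H(\tau,\dots,\tau)$. Summing over $i$ and using the chain rule
gives
\[
\int\rho\,dP_\tau=-h'(\tau).
\]
In particular, $h$ is nonincreasing. Since $v\in U$, we have
$h(\tau)\ge P_\tau(c\ge v)=e^{-\tau|v|}$, so $h(\tau)\to1$ as $\tau\to0$. We
also have $h(\tau)\le P_\tau(U)$, which is integrable in $\tau$, so
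$h(\tau)\to0$ as $\tau\to\infty$. Hence
$\int\rho\,d\nu=-\int_0^\infty h'(\tau)\,d\tau=1$. \qed
\end{proof}

For a monotone function $q:\Rp^k\to[0,1]$, define
\[
R_q(v)=\sum_{i=1}^k\int_0^{v_i}\bigl(q(v)-q(z,v_{-i})\bigr)\,dz\ \ge\ 0 .
\]
If a truthful mechanism builds a public project with probability $q(v)$, then
by~\eqref{eq:myerson} the function $q$ is monotone and the expected revenue at
$v$ is at most $R_q(v)$.

\begin{lemma}\label{lem:upper}
Every monotone $q:\Rp^k\to[0,1]$ satisfies $\int R_q\,d\nu\le1$. Consequently,
if $0<\nu(B)<\infty$ and the values in a public project are drawn from
$\nu_B$, no truthful mechanism has expected revenue above $1/\nu(B)$.
\end{lemma}

\begin{proof}
Let $h(\tau)=\int q\,dP_\tau=\int q(v)\,\tau^ke^{-\tau|v|}\,dv$. Under $P_\tau$,
Fubini's theorem gives
\[
\E{\int_0^{V_i}q(z,V_{-i})\,dz}
=\E{\int_0^\infty e^{-\tau z}q(z,V_{-i})\,dz}=\frac{h(\tau)}{\tau}.
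\]
Therefore
\[
\int R_q\,dP_\tau
=\int\Bigl(|v|-\frac k\tau\Bigr)q(v)\,\tau^ke^{-\tau|v|}\,dv=-h'(\tau).
\]
As $0\le h\le1$, integrating over $\tau$ proves the first claim. The second
follows because $R_q\ge0$, so that $\int_BR_q\,d\nu\le1$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
(i) Suppose that $i\in S(b)$ and that $i$ raises her bid. All sets containing
$i$ gain the same amount, and the others gain nothing. The new maximizers are
thus the old maximizers that contain $i$, and $S(b)$ is still the first of
them. So the selected set and the assignment of caps are unchanged, and the
capped sum does not fall. A served buyer therefore stays served, and the
mechanism is truthful for every target and every choice of caps.

Fix a target $w>0$ and a profile $v$ with $W(v)\ge w$. Compare the mechanism
with that of Lemma~\ref{lem:caps} for $U=U_w$, run with the same caps on the
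members of $S(v)$ and $k-|S(v)|$ dummy buyers of value zero. One serves $S(v)$
exactly when the other builds, and the dummies pay nothing. Suppose that a
served buyer $i$ would also be served by the capped mechanism at a bid
$z\le v_i$. The previous paragraph gives $S(z,v_{-i})=S(v)$, so the public
project would also be built at the bid $z$. Her threshold in the capped
mechanism is therefore at least her threshold in the public project.
Lemma~\ref{lem:caps} and~\eqref{eq:mass} now give, in expectation over the
caps,
\begin{equation}\label{eq:extract}
\E{\text{revenue at $v$ with target $w$}}\ \ge\ \frac wk\,\ind[W(v)\ge w].
\end{equation}
This holds trivially when $w=0$ or $W(v)<w$.

We finish as in~\cite{SST12,T12}. Write the sampled target as $y(Q)$, where
$Q$ is uniform on $(0,1)$ and $y$ is nonincreasing. Since $W$ has the same law
as $y(Q)$, we have $\P{W\ge y(t)}\ge t$ for all $t\in(0,1)$, even if there are
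atoms. By~\eqref{eq:extract}, the expected revenue is at least
$\frac1k\E{Q\,y(Q)}$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E{Q\,y(Q)}\ \ge\ \exp\bigl(\E{\log Q}+\E{\log y(Q)}\bigr)=\frac1e\,\geo W .
\end{equation}

(ii) Under $\mu_1$ the welfare $W=|V|$ is an equal-revenue variable, so
$\geo W=e$. By Lemma~\ref{lem:upper}, the expected revenue is at most
$1/\nu(U_1)=1/k$. \qed
\end{proof}

A seller who knows the distribution can fix the target and the caps, by
averaging over them.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}(i), if $\geo W<\infty$, then some
deterministic truthful mechanism earns at least $\frac1{ek}\geo W$.
\end{corollary}

The caps cannot simply be removed, even if the target is then tuned to the
distribution.

\begin{example}\label{ex:pivot}
Let $k\ge2$, and let all values in a public project equal $Y/k$, where $Y$ is
an equal-revenue variable. Theorem~\ref{thm:main} guarantees revenue $1/k$.
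Building when $|b|\ge t$ and charging thresholds earns $(kt-(k-1)Y)^+$ when
$Y\ge t$, and nothing otherwise. For any $t>0$, the expected revenue is at
most
\[
\int_t^{kt/(k-1)}\frac{kt-(k-1)y}{y^2}\,dy
=1-(k-1)\log\frac k{k-1}\ \le\ \frac1{2k-1},
\]
where we used $\log\frac k{k-1}\ge\frac2{2k-1}$.
\end{example}

\section{Applications to Robust Mechanism Design}

\paragraph{Replicating the Market.}
As in~\cite{SST12}, additional buyers can take the place of the sample. In
the \emph{replicated market} there are two groups of $n$ buyers whose profiles
are independent copies of $V$. The seller may serve a feasible set from
either group, but not from both. We continue to write $W$ for the optimal
welfare of one group.

\begin{corollary}
In the replicated market, a truthful mechanism that knows nothing about the
distribution earns at least $\frac2{ek}\geo W$. For the public project with
values from $\mu_1$, no truthful mechanism in the replicated market earns
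more.
\end{corollary}

\begin{proof}
Draw $c$ from $\mu_1$. Select the group with the larger reported optimal
welfare, with ties going to the first group. Run the capped mechanism on it,
with the other group's reported optimal welfare as the target $w$ and with
caps $wc$. Charge the thresholds of this combined rule.

A served buyer who raises her bid keeps her group selected and leaves the
target unchanged, so the mechanism is truthful. The requirement that her
group be selected can only raise her threshold. By~\eqref{eq:extract}, the
expected revenue is at least $\frac1k\E{\min\{W,W'\}}$, where $W'$ is an
independent copy of $W$. The larger of two independent uniform variables has
density $2t$ on $(0,1)$, so~\eqref{eq:jensen} gives
\[
\E{\min\{W,W'\}}=2\,\E{Q\,y(Q)}\ \ge\ \frac2e\,\geo W .
\]

For the converse, fix the values of one group. The mechanism is then a
truthful public project mechanism for the other group, whose values still
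have law $\mu_1$. Each group therefore pays at most $1/k$ in expectation. \qed
\end{proof}

\paragraph{Concentrated Welfare.}
For a single item, the bound of~\cite{SST12} gives a constant fraction of the
welfare whenever $\geo W$ is within a constant factor of $\E W$. For public
projects, no fixed level of concentration short of a constant $W$ removes the
loss of order $k$.

\begin{corollary}
For every $k$ and $\varepsilon>0$, there is a distribution for the public
project under which $1\le W\le1+\varepsilon$ always, and every truthful
mechanism earns at most $\frac{1+\varepsilon}{\varepsilon k}$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:upper} to $B=\{v:1\le|v|\le1+\varepsilon\}$.
By~\eqref{eq:mass}, $\nu(B)=k-\frac k{1+\varepsilon}$. \qed
\end{proof}

\paragraph{Attainable Revenue Benchmarks.}
Lemma~\ref{lem:caps} holds for every upward-closed set of finite positive
measure. Mixing over such sets shows that Lemma~\ref{lem:upper} is the only
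obstacle to meeting a monotone benchmark.

\begin{theorem}\label{thm:bench}
Let $f:\Rp^k\to\Rp$ be monotone. There is a truthful public project mechanism
with expected revenue at least $f(v)$ at every profile $v$ if and only if
\[
\int_{\Rp^k}f(v)\,\frac{k!}{|v|^{k+1}}\,dv\ \le\ 1 .
\]
In that case, a lottery over deterministic truthful mechanisms has expected
revenue exactly $f(v)$ at every $v$.
\end{theorem}

\begin{proof}
Necessity follows from $f\le R_q$ and Lemma~\ref{lem:upper}. For sufficiency,
let $B_t=\{v:f(v)>t\}$ for $t>0$. These sets are upward closed, and
$\int_0^\infty\nu(B_t)\,dt=\int f\,d\nu\le1$. Markov's inequality gives
$\nu(B_t)\le1/t$, and~\eqref{eq:mass} gives $\nu(B_t)>0$ whenever $B_t$ is
nonempty. Choose $t$ with density $\nu(B_t)$ and run the mechanism of
Lemma~\ref{lem:caps} for $B_t$. With the remaining probability, do not build.
The expected revenue at $v$ is
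\[
\int_0^{f(v)}\nu(B_t)\cdot\frac1{\nu(B_t)}\,dt=f(v),
\]
as required. \qed
\end{proof}

\paragraph{Public Projects with Known Means.}
We end with the problem of Zhang~\cite{Z22}. A public project has $k\ge2$
buyers whose values and bids lie in $[0,1]$. The seller knows only the vector
of means $m\in(0,1)^k$. The \emph{guarantee} of a mechanism is the infimum of
its expected revenue over all joint distributions on $[0,1]^k$ with mean $m$.
Write $\one=(1,\dots,1)$, and let $\mathcal L$ be the set of monotone affine
functions $\ell$ with
\[
\int\ell(c\wedge\one)^+\,d\nu(c)\le1 .
\]
This is a convex set in $\mathbb R^{k+1}$.

\begin{corollary}
The largest guarantee of a truthful mechanism is
$\max_{\ell\in\mathcal L}\ell(m)$. It is attained by the mechanism of
Theorem~\ref{thm:bench} for $f(v)=\ell(v\wedge\one)^+$, where $\ell$ is a
maximizer. If all means equal $a\le H_k/k$, the largest guarantee is $r/k$,
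where $r\in(0,1]$ is the solution of
\[
r\,(H_k-\log r)=ka .
\]
\end{corollary}

\begin{proof}
We first check that the maximum exists. The set $\mathcal L$ contains $0$, and
it is closed by Fatou's lemma. Since $\nu(\{c:c\ge\one\})=1/k$, every
$\ell\in\mathcal L$ has $\ell(\one)\le k$. The monotone affine functions with
$0\le\ell(m)\le\ell(\one)\le k$ form a bounded set, because $m_i<1$ for all
$i$. So the maximum is attained. The stated mechanism earns at least $\ell(v)$
at each $v\in[0,1]^k$, so its guarantee is at least $\ell(m)$.

Conversely, take a truthful mechanism that builds with probability $q(v)$. For
$x\in[0,1]^k$, let $g(x)$ be the infimum of $\E{R_q(V)}$ over distributions on
$[0,1]^k$ with mean $x$. The function $g$ is bounded and convex, $g\le R_q$,
and the mechanism's guarantee is at most $g(m)$. As $m$ is an interior point,
there is an affine function $\ell_0\le g$ with $\ell_0(m)=g(m)$.

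Let $J$ be the set of coordinates in which $\ell_0$ has negative slope. Obtain
$\ell$ from $\ell_0$ by replacing those slopes with zero, so that $\ell$ is
monotone and $\ell(m)\ge g(m)$. For $v\in\Rp^k$, let $\pi(v)$ be $v\wedge\one$
with the coordinates in $J$ set to zero. Then $q\circ\pi$ is monotone on
$\Rp^k$, and
\[
R_{q\circ\pi}(v)=R_q(\pi(v))\ \ge\ \ell_0(\pi(v))^+=\ell(v\wedge\one)^+ .
\]
Lemma~\ref{lem:upper} shows that $\ell\in\mathcal L$. This proves the first two
claims.

Now let all means equal $a\le H_k/k$. The function $r(H_k-\log r)$ increases
from $0$ to $H_k$ on $(0,1]$, so $r$ is well defined, and $ka>r$. Draw $c=rYD$
from $\mu_r$ and set $V=c\wedge\one$. For $0<s\le1$ we have
$\E{\min\{sY,1\}}=s(1-\log s)$. The variable $D_i$ has the
$\mathrm{Beta}(1,k-1)$ law, so $\E{D_i}=1/k$ and $\E{D_i\log D_i}=(1-H_k)/k$.
Hence
\[
\E{V_i}=\E{rD_i\bigl(1-\log(rD_i)\bigr)}=\frac rk\,(H_k-\log r)=a .
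\]
Every $\ell\in\mathcal L$ therefore satisfies
\[
\ell(m)=\E{\ell(V)}=\frac rk\int_{U_r}\ell(c\wedge\one)\,d\nu(c)\ \le\ \frac rk .
\]
To attain this bound, take $\ell^*(v)=\frac rk\cdot\frac{|v|-r}{ka-r}$, for
which $\ell^*(m)=r/k$. Since $r\le1$, we have $|c\wedge\one|\ge r$ exactly when
$c\in U_r$. Thus $\int\ell^*(c\wedge\one)^+\,d\nu(c)=\frac kr\,\ell^*(m)=1$, and
$\ell^*\in\mathcal L$. \qed
\end{proof}

For $k=2$ the equation for $r$ reads $a=\frac34r-\frac12r\log r$, and the
guarantee $r/2$ agrees with Theorem~1 of~\cite{Z22}.

\begin{thebibliography}{99}

\bibitem{AH06}
G.~Aggarwal and J.~D. Hartline.
Knapsack auctions.
In \emph{SODA}, 2006.

\bibitem{CGL14}
N.~Chen, N.~Gravin, and P.~Lu.
Optimal competitive auctions.
In \emph{STOC}, 2014. arXiv:1401.0880.

\bibitem{CM88}
J.~Cr\'emer and R.~P. McLean.
Full extraction of the surplus in Bayesian and dominant strategy auctions.
\emph{Econometrica}, 56(6):1247--1257, 1988.

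\bibitem{DRY10}
P.~Dhangwatnotai, T.~Roughgarden, and Q.~Yan.
Revenue maximization with a single sample.
In \emph{EC}, 2010.

\bibitem{FGHK02}
A.~Fiat, A.~V. Goldberg, J.~D. Hartline, and A.~R. Karlin.
Competitive generalized auctions.
In \emph{STOC}, 2002.

\bibitem{KY13}
R.~Kleinberg and Y.~Yuan.
On the ratio of revenue to welfare in single-parameter mechanism design.
In \emph{EC}, 2013. arXiv:1305.0534.

\bibitem{M81}
R.~B. Myerson.
Optimal auction design.
\emph{Mathematics of Operations Research}, 6(1):58--73, 1981.

\bibitem{R81}
L.~Russo.
On the critical percolation probabilities.
\emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 56:229--237, 1981.

\bibitem{SST12}
B.~Sivan, V.~Syrgkanis, and O.~Tamuz.
Lower bounds on revenue of approximately optimal auctions.
In \emph{WINE}, 2012.

\bibitem{T12}
O.~Tamuz.
A lower bound on seller revenue in single buyer monopoly auctions.
arXiv:1204.5551, 2012.

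\bibitem{XX21}
J.~Xi and H.~Xie.
Strength in numbers: Robust mechanisms for public goods with many agents.
arXiv:2101.02423, 2021.

\bibitem{Z22}
W.~Zhang.
Robust private supply of a public good.
arXiv:2201.00923, 2022.

\end{thebibliography}

\end{document}
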